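# Generalized power cones: exact representability in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power cones and the exponential cone model a large share of the convex constraints met in practice, but it has not been clear where their reach ends. We characterize the proper three-dimensional cones that are projections of affine sections of products of generalized power cones. The criterion is local. Each boundary branch must carry a certain tensor, computed by the chain rule, whose orders of vanishing satisfy an inequality involving the optimal error bound exponent of the branch. For cones whose branches are convergent series in real powers, in particular for analytic boundaries, the same inequality decides representability when the exponential cone is also allowed. In both settings, adding arbitrary closed convex semialgebraic cones does not change the answer. As an application, neither the logarithmic mean nor the function $e^x-x^2/2$ on $[0,1]$ has an exact model over semidefinite, power and exponential cones.

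## 1 Introduction

A convex constraint $\mathbf x\in\mathcal D$ is passed to a conic solver by writing
$$\mathcal D=\pi\big((\mathcal L+\mathbf a)\cap\mathcal K\big),\tag{Rep}$$
where $\mathcal L$ is a subspace, $\pi$ is an affine map and $\mathcal K$ is a finite product of cones that the solver supports. We would like to know for which sets this can be done.

The cones of interest here are the generalized power cones and the exponential cone,
$$\mathcal P^{\boldsymbol\alpha}_{m,n}=\Big\{(\bar{\mathbf x},\tilde{\mathbf x})\in\mathbb R^m\times\mathbb R^n_+ \,\Big|\, \|\bar{\mathbf x}\|\le\prod_{i=1}^n\tilde x_i^{\alpha_i}\Big\},\qquad \mathcal K_{\exp}=\operatorname{cl}\{\mathbf x\in\mathbb R^3\mid x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}.$$
The weights $\alpha_i$ are positive reals with sum one. These cones have a remarkable modeling range [4, 18]. Once they are added to the second-order cone, every convex instance of the MINLPLib2 library has a conic model [13]. With this motivation, Lin, Lindstrom, Lourenço and Pong [12] determined the faces, optimal error bounds and automorphisms of $\mathcal P^{\boldsymbol\alpha}_{m,n}$.

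For semialgebraic sets, much is known about (Rep). Helton and Nie [11] conjectured that all convex semialgebraic sets are semidefinite representable. Scheiderer disproved this in general [22] and proved it in the plane [21], where second-order cones already suffice for closed sets [23]. Power cones with rational weights fall within that theory, and the size of their second-order cone representations is studied in [3, 24]. Irrational weights and the exponential cone lead outside it. To our knowledge, no necessary and sufficient condition has been published in this case, even for functions of one variable.

Our main result, Theorem 3.11, gives such a condition for three-dimensional cones, or equivalently for planar convex bodies. Write a one-sided piece of the boundary as the graph of $f(x)=\kappa x^p+\cdots$ over its tangent. Then $1/p$ is the optimal Hölder exponent of the error bound for this piece and its tangent. Suppose for illustration that $f=\Phi(x,e^{u_1},\dots,e^{u_n})$, where $\Phi$ and the $u_k$ are algebraic, $u_k(0)=0$, and the leading terms of the $u_k$ are linearly independent over $\mathbb Q$. Let $c_k$ be the derivative of $f$ with respect to a relative error in $e^{u_k}$. The piece can be modeled if and only if
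$$\operatorname{ord}c_k\ \ge\ \max\{0,\ p-2\operatorname{ord}u_k\}\quad\text{for all }k,$$
where $\operatorname{ord}$ is the order of vanishing at $0$. So the formula must be stable under errors in its exponentials, and a worse error bound demands more stability. Our contributions are the following.

1. We characterize all proper three-dimensional cones that are representable by generalized power cones; see Theorem 3.11(i). No regularity of the boundary is assumed.
2. We characterize representability by power and exponential cones among proper three-dimensional cones whose boundary branches are convergent series in real powers; see Theorem 3.11(ii). In both results, semialgebraic cones add nothing.
3. We show that the logarithmic mean has no exact model over these cones, which answers a modeling question raised in [19]. We also decide representability for every convex univariate signomial on a compact interval in $(0,\infty)$; see Section 4.

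The proofs build on several earlier ideas. Representations correspond to factorizations of slack functions [10]. Scheiderer [23] treats such a function as an element of a tensor product of real closed fields and decomposes it into binomial squares. We combine this approach with the differential forms in Ax's proof of the functional Schanuel theorem [1]. For necessity, we show that semialgebraic cones contribute nothing to these forms, and that every contribution of a power or exponential cone uses up curvature. For sufficiency, we shrink that cost by the substitution $e^u=(e^{u/N})^N$, familiar from approximation schemes [2, 9], and then absorb the remainder exactly.

Section 2 collects background. Section 3 proves the criterion, and Section 4 applies it.

## 2 Notation and preliminaries

Given a family $\mathsf F$ of cones, a set is *$\mathsf F$-representable* if it has the form (Rep) with all factors of $\mathcal K$ in $\mathsf F$. We use three families:

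- $\mathsf{Pow}$ consists of all generalized power cones.
- $\mathsf{Exp}=\mathsf{Pow}\cup\{\mathcal K_{\exp}\}$.
- $\mathsf{Alg}$ consists of all closed convex semialgebraic cones. It includes the semidefinite, hyperbolicity and copositive cones.

If $\mathsf F\supseteq\mathsf{Pow}$, then polyhedra are $\mathsf F$-representable, and representability is preserved by finite intersections, sums and affine images. The cone generated by $\mathcal D\times\{1\}$ is representable whenever $\mathcal D$ is nonempty, bounded and representable. To see this, homogenize (Rep) and note that the linear part of $\pi$ vanishes on $\mathcal L\cap\mathcal K$.

A *proper* cone is closed, convex, pointed and full-dimensional. A proper cone in $\mathbb R^3$ has a compact planar base $\mathcal D$. Fix a boundary point of $\mathcal D$ and one of the two directions along the boundary. In suitable affine coordinates, the boundary in that direction is the graph of
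$$f(x)=\min\{y\mid(x,y)\in\mathcal D\},\quad 0\le x\le\epsilon,\qquad f(0)=f'(0+)=0.$$
We call the germ of $f$ at $0^+$ a *branch*. We fix one such coordinate system for each point and direction; the choice is arbitrary.

**Germs.** Let $\mathbb H$ be the set of germs at $0^+$ of functions definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [5, 6]. It is a real closed field, closed under differentiation, $\exp$, and $\log$ of positive elements. Each germ is $C^2$ and is either constant or strictly monotone.

The germs definable in the smaller structure $\mathbb R_{\rm an}^{\mathbb R}$, which has real powers in place of $\exp$, form a real closed differential subfield $\mathbb P$. By Miller [16], its nonzero elements are exactly the germs
$$x^{r_0}F(x^{r_1},\dots,x^{r_k}),\qquad r_0\in\mathbb R,\quad r_1,\dots,r_k>0,\quad F\text{ analytic at }0,\quad F(0)\ne0.$$
This is what we mean by a *convergent series in real powers*. Such a series has finitely many terms below any given exponent. Its *order* is $r_0$, and $\operatorname{ord}0=\infty$. Put
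$$\mathcal O=\{g\in\mathbb P\mid\operatorname{ord}g\ge0\},\qquad \mathfrak m=\{g\in\mathbb P\mid\operatorname{ord}g>0\}.$$
Let $\mathcal A_0$ be the ring of finite real combinations of the $x^\lambda$ with $\lambda\ge0$, and let $\mathbb M$ be its fraction field. Every element of $\mathcal O$ can be approximated to any order by elements of $\mathcal A_0$.

A nonzero branch in $\mathbb P$ has the form $f=\kappa x^p+\cdots$ with $\kappa>0$ and $p>1$. The distance from $(x,0)$ to the convex hull of its graph is comparable to $x^p$. This identifies $1/p$ as the error bound exponent mentioned above.

**Differentials.** Let $\Omega$ be the space of Kähler differentials of $\mathbb H$ over $\mathbb R$. It is the $\mathbb H$-vector space generated by symbols $dg$, subject only to $\mathbb R$-linearity and $d(gh)=g\,dh+h\,dg$. Only algebraic relations can be differentiated in $\Omega$; for instance, $d(e^x)\ne e^x dx$. For a field $\mathbb R\subseteq\mathbb F\subseteq\mathbb H$, let $\Omega_{\mathbb F}$ be the $\mathbb H$-span of $\{dg\mid g\in\mathbb F\}$. We write $\equiv$ for congruence modulo $\Omega_{\mathbb M}$, which is spanned by the $d(x^\lambda)$. We use the following standard facts [1, 20].

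- **(D1)** The linear functionals on $\Omega$ are the maps $dg\mapsto Dg$, where $D$ is an $\mathbb R$-linear derivation of $\mathbb H$.
- **(D2)** Elements $g_1,\dots,g_n$ are algebraically independent over $\mathbb F$ if and only if the $dg_i$ are linearly independent modulo $\Omega_{\mathbb F}$.
- **(D3)** There is an additive map $L:\Omega\to\Omega$ with $L(g\,dh)=g'\,dh+g\,d(h')$.
- **(D4)** Consider forms $\sum g_i\,dh_i$ with $g_i,h_i\in\mathbb P$. If one is an $\mathbb H$-combination of others, then it is a $\mathbb P$-combination of them.

Fact (D4) follows from (D2) by choosing a transcendence basis of $\mathbb P$ over $\mathbb R$. We also need the following result of Ax and Rosenlicht.

**Lemma 2.1** ([20, Proposition 4]). *Let $\mathbb R\subseteq\mathbb F\subseteq\mathbb H$ be a field. Let $r_1,\dots,r_n\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $v_1,\dots,v_n,w\in\mathbb H$ with $v_j\neq0$. If $\sum_jr_j\,dv_j/v_j-dw\in\Omega_{\mathbb F}$, then $v_1,\dots,v_n,w$ are algebraic over $\mathbb F$.*

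## 3 Representability of three-dimensional cones

For $u\in\mathbb H$, define
$$\omega(u)=e^{-u}d(e^u)-du.$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on $\mathbb R$. Each $\omega(u)$ is annihilated by $L$ and by the functional associated with $d/dx$.

A *block* is an expression
$$\eta=\sum_jr_j\,\omega(u_j)=\sum_jr_j\frac{dv_j}{v_j}-dw,\qquad v_j=e^{u_j},\quad w=\sum_jr_ju_j,$$
where the $r_j$ are positive reals that are linearly independent over $\mathbb Q$. We call the $v_j$ and $w$ its *data*. Any real combination of forms $\omega(u)$ becomes a block when its coefficients are expanded in a positive basis of their $\mathbb Q$-span. The new arguments are rational combinations of the old ones, and $w$ does not change.

We begin with two lemmas. The first is Ax's argument [1] in our notation. Let $\mathcal V=\mathbb H/(\mathbb R+\mathbb R\log x)$, and note that $\mathfrak m$ embeds in $\mathcal V$.

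**Lemma 3.1.** *If $c_j,u_j\in\mathbb H$ and $\sum_jc_j\omega(u_j)\equiv0$, then $\sum_jc_j\otimes u_j=0$ in $\mathbb H\otimes_{\mathbb Q}\mathcal V$.*

*Proof.* We first show that $c\otimes u\mapsto c\,\omega(u)$ is injective on $\mathbb H\otimes_{\mathbb Q}(\mathbb H/\mathbb R)$. Otherwise there is a nontrivial relation $\sum a_k\omega(h_k)=0$ in which the $h_k$ are $\mathbb Q$-independent modulo $\mathbb R$. Take a shortest one, with $a_1=1$. Applying $L$ gives the shorter relation $\sum a_k'\omega(h_k)=0$, so all $a_k$ are real.

Rewrite the relation as a block. By Lemma 2.1 with $\mathbb F=\mathbb R$, all its arguments are constant. But at least one of them is a nontrivial rational combination of the $h_k$, a contradiction.

Now suppose that $\sum_jc_j\omega(u_j)=\sum_ib_i\,d(x^{\lambda_i})/x^{\lambda_i}$. Evaluating at $d/dx$ gives $\sum b_i\lambda_i=0$. Hence the right side equals $\sum b_i\omega(\lambda_i\log x)$, and the injectivity just proved gives the claim. ∎

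**Lemma 3.2.** *Let $g\in\mathbb P$ and $dg\equiv\sum_{k=1}^nc_k\eta_k$, where the $\eta_k$ are blocks and the $c_k\in\mathbb H$ are linearly independent over $\mathbb R$. Then every datum $h$ of these blocks lies in $\mathbb P$, and $dh$ is congruent to a linear combination of the $\eta_k$.*

*Proof.* The map $L$ preserves $\Omega_{\mathbb M}$, so $dg^{(i)}\equiv\sum_kc_k^{(i)}\eta_k$ for all $i$. The Wronskian of the $c_k$ is nonzero. Therefore, with $\mathbb F=\mathbb M(g,g',\dots,g^{(n-1)})\subseteq\mathbb P$,
$$\Omega_{\mathbb F}=\Omega_{\mathbb M}+\operatorname{span}_{\mathbb H}\{\eta_1,\dots,\eta_n\}.$$
By Lemma 2.1, $h$ is algebraic over $\mathbb F$, so $dh\in\Omega_{\mathbb F}$. Also $h\in\mathbb P$, since $\mathbb P$ is real closed and $\mathbb H$ is ordered. ∎

### 3.1 The transcendence tensor of a branch

**Definition 3.3.** A germ $g\in\mathbb P$ is *elementary* if $dg\equiv\sum_kc_k\omega(u_k)$ for some $c_k\in\mathbb P$ and $u_k\in\mathfrak m$. Its *transcendence tensor* is
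$$\tau(g)=\sum_kc_k\otimes u_k\in\mathbb P\otimes_{\mathbb Q}\mathfrak m,$$
which is well defined by Lemma 3.1.

1. An elementary germ $g$ is *of power type* if the image of $\tau(g)$ in $\mathbb P\otimes_{\mathbb R}\mathfrak m$ is zero, that is, if $\sum_kc_k(t)u_k(s)=0$ for all small $s,t>0$.
2. A nonzero branch $f$ is *admissible* if it is elementary and, with $p=\operatorname{ord}f$, some expression of $\tau(f)$ satisfies
$$\operatorname{ord}c_k\ge\max\{0,\ p-2\operatorname{ord}u_k\}\quad\text{for all }k.\tag{3.1}$$

The elementary germs form a field containing $\mathbb M$, and so do those of power type. By (D2) and (D4), each of these fields contains every element of $\mathbb P$ that is algebraic over it. For $u\in\mathfrak m$, the germ $e^u$ is elementary if and only if $u$ is. The map $\tau$ is $\mathbb R$-linear and obeys
$$\tau(x^\lambda)=0,\qquad\tau(gh)=g\,\tau(h)+h\,\tau(g),\qquad\tau(e^u)=e^u\big(\tau(u)+1\otimes u\big),\tag{3.2}$$
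where scalars act on the first factor. These rules compute $\tau$ from a formula.

Call an expression $\sum c_k\otimes u_k$ *reduced* if the leading terms of the $u_k$ are linearly independent over $\mathbb Q$. Reduced expressions exist: filter the $\mathbb Q$-span of the $u_k$ by order, and lift bases of the successive quotients. The next lemma shows in particular that any one reduced expression decides admissibility.

**Lemma 3.4.** *Let $f\in\mathbb P$ be a nonzero branch of order $p$. Suppose that $df\equiv\sum_j\hat c_j\omega(\hat u_j)$, where $\hat c_j,\hat u_j\in\mathbb H$ satisfy*
$$\hat c_j=O(1),\qquad\hat c_j(\hat u_j')^2=O(x^{p-2}).$$
*Then $f$ is elementary, and every reduced expression of $\tau(f)$ satisfies (3.1). If moreover $\sum_j\hat c_j\otimes\hat u_j=0$ in $\mathbb H\otimes_{\mathbb R}\mathcal V$, then $f$ is of power type.*

*Proof.* Expand the $\hat c_j$ in a basis of their real span and apply Lemma 3.2. In each resulting block $\sum r_j\omega(u_j)$ we have $e^{u_j}\in\mathbb P$. Hence $u_j=\lambda_j\log x+\text{const}+\tilde u_j$ with $\tilde u_j\in\mathfrak m$. Since $w\in\mathbb P$ and $\log x\notin\mathbb P$, we get $\sum r_j\lambda_j=0$. So the block is congruent to $\sum r_j\omega(\tilde u_j)$, and $f$ is elementary by (D4).

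Let $\tau(f)=\sum_kc_k\otimes u_k$ be reduced. Lemma 3.1 gives
$$\sum_kc_k\otimes u_k=\sum_j\hat c_j\otimes\hat u_j\quad\text{in }\mathbb H\otimes_{\mathbb Q}\mathcal V.\tag{3.3}$$
This proves the last assertion.

Fix $k$. Let $\mathcal U$ be the $\mathbb Q$-span of $\mathbb R+\mathbb R\log x$, the $u_l$ with $l\ne k$, and all $u\in\mathbb H$ with $u'=o(u_k')$. We claim that $u_k\notin\mathcal U$. For rational $q_l$, the germ $u_k-\sum_{l\ne k}q_lu_l$ has positive order at most $\operatorname{ord}u_k$, so its derivative is not $o(u_k')$. Adding a nonzero multiple of $\log x$ makes the derivative comparable to $1/x$, which is not $o(u_k')$ either. This proves the claim.

Choose a $\mathbb Q$-linear map $\chi:\mathbb H\to\mathbb Q$ with $\chi(\mathcal U)=0$ and $\chi(u_k)=1$. By (3.3),
$$c_k=\sum_j\chi(\hat u_j)\,\hat c_j.$$
Only indices with $u_k'=O(\hat u_j')$ contribute. Thus $c_k=O(1)$ and $c_k(u_k')^2=O(x^{p-2})$, which is (3.1). ∎

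A second normal form is more convenient for constructions.

**Lemma 3.5.** *Every elementary $g$ satisfies $dg\equiv\sum_kc_k\eta_k$ with positive $c_k\in\mathbb P$ and blocks $\eta_k=\sum_jr_{kj}\omega(u_{kj})$, $u_{kj}\in\mathfrak m$, such that:*

1. *the differential of every datum is congruent to a $\mathbb P$-combination of the $\eta_k$;*
2. *if $g$ is of power type, then $w_k=\sum_jr_{kj}u_{kj}=0$ for all $k$;*
3. *if $g$ is an admissible branch, then every pair $(c_k,u_{kj})$ satisfies (3.1).*

*Proof.* Take an expression of $\tau(g)$, one that satisfies (3.1) in case 3. Choose a basis $(c_k)$ of the real span of its coefficients, consisting of positive germs with distinct orders. Expand in this basis and form blocks.

A term $c\otimes u$ contributes to the $k$th block only if $\operatorname{ord}c_k\ge\operatorname{ord}c$, and rational combinations do not lower the least order of the arguments. This gives item 3. Item 2 follows from $\sum_kc_k(t)w_k(s)=0$ and the independence of the $c_k$. Item 1 follows from Lemma 3.2 and (D4). ∎

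### 3.2 Deducing admissibility from a representation

A *kernel* is an element of $\mathbb H\otimes_{\mathbb R}\mathbb H$. We identify it with the germ of the function $T(s,t)=\sum_ig_i(s)h_i(t)$ on small squares $(0,\epsilon]^2$. Its *class* is
$$[T]=\sum_ih_i\,dg_i\in\Omega.$$
We write
$$\Delta g=g(s)-g(t),\qquad E(r)=e^r-1-r,\qquad S_f=f(s)-f(t)-f'(t)(s-t).$$
Direct computation gives $[S_f]=df-f'dx$, $[E(\Delta u)]=\omega(u)$ and $[\Delta g\,\Delta h]=0$.

**Proposition 3.6.** *Let $f$ be a branch of an $(\mathsf{Exp}\cup\mathsf{Alg})$-representable planar convex body $\mathcal D$. Then $f\in\mathbb H$, and there are $c_j,u_j\in\mathbb H$ with*
$$df-f'dx=\sum_jc_j\omega(u_j),\qquad 0<c_j=O(1),\qquad\sum_jc_j(u_j')^2\le f''.$$
*If $\mathcal D$ is $(\mathsf{Pow}\cup\mathsf{Alg})$-representable, then $f\in\mathbb P$, and we can also arrange that $\sum_jc_j\otimes u_j=0$ in $\mathbb H\otimes_{\mathbb R}\mathcal V$.*

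*Proof.* The set $\mathcal D$ is definable in $\mathbb R_{\rm an,exp}$, and in $\mathbb R^{\mathbb R}_{\rm an}$ if no exponential cone is used. This gives $f\in\mathbb H$ and $f\in\mathbb P$, respectively.

In (Rep), replace $\mathcal K$ by its smallest face containing $(\mathcal L+\mathbf a)\cap\mathcal K$. That face is a product of faces. Proper faces of generalized power cones are polyhedral [12, Section 3.1], and so are those of the three-dimensional cone $\mathcal K_{\exp}$. Faces of semialgebraic cones are semialgebraic. We may therefore assume that $\mathcal L+\mathbf a$ meets the relative interior of $\mathcal K$.

Choose $\mathbf A(s)\in(\mathcal L+\mathbf a)\cap\mathcal K$ above the point $(s,f(s))$. The affine function $y-f(t)-f'(t)(x-t)$ has minimum $0$ on $\mathcal D$. By strong conic duality, its composition with $\pi$ agrees on $\mathcal L+\mathbf a$ with $\langle\cdot,\mathbf B(t)\rangle$ for some $\mathbf B(t)\in\mathcal K^*$. By definable choice, we can take the entries of $\mathbf A$ and $\mathbf B$ in $\mathbb H$. Splitting along the factors of $\mathcal K$ gives
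$$S_f(s,t)=\sum_i\langle\mathbf A_i(s),\mathbf B_i(t)\rangle.$$
Each summand is nonnegative and vanishes for $s=t$. We compute its class $\langle\mathbf B_i,d\mathbf A_i\rangle$, dropping the index $i$.

*Semialgebraic factors.* Let $D$ be an $\mathbb R$-linear derivation of $\mathbb H$. Order the Laurent series field $\mathbb H((\delta))$ by the sign of the lowest coefficient. The map $\iota(h)=\sum_n\delta^nD^nh/n!$ is an embedding of ordered fields that fixes $\mathbb R$. So $\iota(\mathbf A)$ satisfies the polynomial sign conditions defining the cone, and $\mathbf B$ satisfies those defining its dual.

Tarski's transfer principle, applied in the real closure of $\mathbb H((\delta))$, gives $\langle\iota(\mathbf A),\mathbf B\rangle\ge0$. The constant term is zero, so $\langle D\mathbf A,\mathbf B\rangle\ge0$. The same holds for $-D$. By (D1), the class is zero.

*Power factors.* Write $\mathbf A=(\bar{\mathbf x},\tilde{\mathbf x})$ and $\mathbf B=(\bar{\mathbf z},\tilde{\mathbf z})$, and put $a=\|\bar{\mathbf x}\|$ and $b=\|\bar{\mathbf z}\|$. The dual cone is given by $\tilde{\mathbf z}\ge0$ and $b\le\prod(\tilde z_l/\alpha_l)^{\alpha_l}$. If $ab=0$, then in every coordinate one of $\mathbf A,\mathbf B$ is the zero germ, so the class is zero.

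Otherwise, equality in the Cauchy–Schwarz and AM–GM inequalities gives
$$\bar{\mathbf z}=-\tfrac ba\bar{\mathbf x},\qquad\tilde x_l=ae^{u_l},\qquad\tilde z_l=\alpha_lbe^{-u_l},\qquad\sum_l\alpha_lu_l=0.$$
Since $\langle\bar{\mathbf z},d\bar{\mathbf x}\rangle=-b\,da$, the class is $ab\sum_l\alpha_l\omega(u_l)$. By Cauchy–Schwarz, the summand is at least $a(s)b(t)\sum_l\alpha_lE(\Delta u_l)$.

*Exponential factors.* If $A_2=0$ or $B_1=0$, the three products $A_lB_l$ are nonnegative, hence zero, and the class is zero. Otherwise complementarity forces
$$\mathbf A=a(u,1,e^u),\qquad\mathbf B=b(-1,u-1,e^{-u}),\qquad a,b>0.$$
The summand is $a(s)b(t)E(\Delta u)$, and its class is $ab\,\omega(u)$.

Collect these terms, absorb the weights $\alpha_l$ into $b$, and discard the terms with constant $u$. We obtain positive $a_j,b_j$ with
$$df-f'dx=\sum_ja_jb_j\,\omega(u_j),\qquad\sum_ja_j(s)b_j(t)E(\Delta u_j)\le S_f(s,t)\ \text{ on }(0,\epsilon]^2.$$
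Put $c_j=a_jb_j$. Dividing the inequality by $(s-t)^2$ and letting $s\to t$ gives $\sum c_j(u_j')^2\le f''$.

For small $\epsilon$, the function $u_j$ is strictly monotone on $(0,\epsilon]$. So $E(u_j(s)-u_j(\epsilon))$ stays away from zero as $s\to0$. Since $S_f$ is bounded, taking $t=\epsilon$ shows that $a_j$ is bounded near $0$. Taking $s=\epsilon$ shows the same for $b_j$. The last assertion follows from $\sum_l\alpha_lu_l=0$ in each power factor. ∎

### 3.3 Building a representation from admissibility

We treat two cases together.

- In the *power case*, $\mathsf F=\mathsf{Pow}$ and $\mathbb E$ is the field of germs of power type.
- In the *exponential case*, $\mathsf F=\mathsf{Exp}$ and $\mathbb E$ is the field of elementary germs.

If $g\in\mathbb E$, then the data in Lemma 3.5 lie in $\mathbb E\cap\mathcal O$, by items 1 and 2 of that lemma.

Let $\mathcal C$ be the set of kernels that equal $\langle\mathbf A(s),\mathbf B(t)\rangle$ on some square $(0,\epsilon]^2$, where $\mathbf A(s)\in\mathcal K$, $\mathbf B(t)\in\mathcal K^*$ and $\mathcal K$ is a product of cones in $\mathsf F$. This is a convex cone, stable under multiplication by $a(s)b(t)$ with $a,b\ge0$. For $Q\in\mathcal C$, write
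$$T\preceq Q\ \text{ if }CQ\pm T\in\mathcal C\text{ for some }C>0,\qquad T\prec Q\ \text{ if }CQ\pm T\in\mathcal C\text{ for every }C>0.$$
We will use three rules.

**(R1)** If $T\preceq Q$ and $a,b\in\mathcal O$ are nonzero, then
$$a(s)b(t)T\preceq s^{\operatorname{ord}a}t^{\operatorname{ord}b}Q\preceq Q.$$
If also $ab\in\mathfrak m$, then $a(s)b(t)T\prec Q$. Indeed, whenever $|a|\le a_1$ and $|b|\le b_1$, the difference $a_1(s)b_1(t)-|a(s)||b(t)|$ is a sum of two products of nonnegative germs.

**(R2)** Let $v_j>0$ and $v=\prod v_j^{\alpha_j}$. Then
$$\sum_j\alpha_j\frac{v_j(s)}{v_j(t)}-\frac{v(s)}{v(t)}\in\mathcal C.$$
This kernel pairs the point $(-v,v_1,\dots,v_n)(s)$ of $\mathcal P^{\boldsymbol\alpha}_{1,n}$ with the dual point $(1/v,\alpha_1/v_1,\dots,\alpha_n/v_n)(t)$. Taking $(v_1,v_2)=(g^2,1)$ with equal weights shows that $(\Delta g)^2\in\mathcal C$. Applying this to $g\pm h$ gives $\Delta g\,\Delta h\preceq(\Delta g)^2+(\Delta h)^2$.

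**(R3)** Let $\eta$ be a block with arguments in $\mathfrak m$, and with $w=0$ in the power case. For rational $\nu$, put
$$G_\eta^\nu=\sum_jr_jE(\nu\Delta u_j)=\sum_jr_j\Big(\frac{v_j^\nu(s)}{v_j^\nu(t)}-1\Big)-\nu\Delta w.$$
Then $G^\nu_\eta\in\mathcal C$ and $[G_\eta^\nu]=\nu\eta$. In the exponential case, membership follows from the pairing displayed in the proof of Proposition 3.6. In the power case it follows from (R2), with weights proportional to the $r_j$. Finally, $G_\eta^1\preceq\sum_j(\Delta v_j)^2$, because
$$G_\eta^1+G_\eta^{-1}=\sum_jr_j\frac{(\Delta v_j)^2}{v_j(s)v_j(t)}.$$

A kernel has a *double zero* if $T$ and $\partial T/\partial s$ vanish for $s=t$. The *order* of a kernel in $\mathcal O\otimes\mathcal O$ is the least total degree in its expansion in monomials $s^it^j$. For $0<\mu<p$, define
$$B_{\mu,p}=\Delta x^p-\tfrac p\mu\,t^{p-\mu}\Delta x^\mu.$$
This kernel has a double zero and lies in $\mathcal C$ by (R2). Two special cases are $B_{1,p}=S_{x^p}$ and $B_{p/2,p}=(\Delta x^{p/2})^2$.

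**Lemma 3.7** (Homogeneous kernels). *Suppose that the finite sum $T=\sum_i\kappa_is^{\lambda_i}t^{q-\lambda_i}$, with $0\le\lambda_i\le q$, has a double zero. Then $T\preceq B_{\mu,p}$ if $q=p$, and $T\prec B_{\mu,p}$ if $q>p$.*

*Proof.* Choose finitely many $\gamma\in[0,q-p]$ such that the intervals $(\gamma,\gamma+p)$ cover $(0,q)$. Put $Q=\sum_\gamma s^\gamma t^{q-p-\gamma}B_{\mu,p}$. By (R1), it suffices to prove $T\preceq Q$.

Enlarge the list of exponents to $0=\lambda_0<\dots<\lambda_n=q$, so that it includes those of $Q$. A double zero means that $\sum\kappa_i=\sum\kappa_i\lambda_i=0$. So the kernels with a double zero and these exponents form a space of dimension $n-1$. On this space define
$$\phi_i(T)=\sum_j\kappa_j\max\{\lambda_j-\lambda_i,0\},\qquad0<i<n.$$
By (R2), the space contains a nonzero $D_i\in\mathcal C$ supported on $\lambda_{i-1},\lambda_i,\lambda_{i+1}$. After positive scaling, $\phi_j(D_i)=\delta_{ij}$. Hence $T=\sum\phi_i(T)D_i$ and $Q=\sum\phi_i(Q)D_i$.

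On the summand of $Q$ indexed by $\gamma$, the functional $\phi_i$ is positive if $\gamma<\lambda_i<\gamma+p$ and zero otherwise. So all $\phi_i(Q)$ are positive, and $T\preceq Q$. ∎

The next lemma decomposes a kernel of trivial class without losing any order. Its first step is the classical substitution behind Hensel's lemma and Néron desingularization.

**Lemma 3.8** (Kernels of trivial class). *Let $\ell\ge0$ and $y_1,\dots,y_n\in\mathcal O$. There are $z_1,\dots,z_n\in\mathfrak m\cap\mathbb M(y_1,\dots,y_n)$ such that the ring $\mathcal A=\mathcal A_0[z_1,\dots,z_n]$ contains the $y_i$ and has the following property. Suppose that $T\in\mathcal A\otimes\mathcal O$ has order greater than $\ell$, vanishes for $s=t$, and satisfies $[T]\equiv0$. Then $T$ is a finite sum of kernels*
$$b(t)\Delta x^\lambda\quad(\lambda>0,\ \operatorname{ord}b+\lambda>\ell),\qquad b(t)\Delta g\,\Delta h\quad(g,h\in\mathcal A,\ \operatorname{ord}(bgh)>\ell),\tag{3.4}$$
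*with $b\in\mathcal O$.*

*Proof.* Reorder so that $y_{m+1},\dots,y_n$ is a transcendence basis of $\mathbb M(\mathbf y)$ over $\mathbb M$. For $i\le m$, choose $P_i\in\mathcal A_0[Y_i,Y_{m+1},\dots,Y_n]$ with $P_i(\mathbf y)=0$ and $\partial_iP_i(\mathbf y)\ne0$. Put $e_i=\operatorname{ord}\partial_iP_i(\mathbf y)$, and take $M>0$ larger than all $e_i$. By truncation, write
$$y_i=\bar y_i+x^Mz_i\ \ (i\le m),\qquad y_j=\bar y_j+x^{2M}z_j\ \ (j>m),$$
with all $\bar y_i\in\mathcal A_0$ and all $\operatorname{ord}z_i>\ell$. Taylor expansion gives
$$0=P_i(\bar{\mathbf y})+x^M\partial_iP_i(\bar{\mathbf y})z_i+x^{2M}R_i(\mathbf z),\qquad R_i\in\mathcal A_0[\mathbf Z],\quad R_i(0)=0.$$
Here $\partial_iP_i(\bar{\mathbf y})$ has order $e_i$. Dividing by the leading term of $x^M\partial_iP_i(\bar{\mathbf y})$, we obtain
$$z_i=F_i(\mathbf z)\qquad(i\le m).\tag{3.5}$$
The nonconstant terms of the polynomial $F_i$ have coefficients in $\mathcal A_0\cap\mathfrak m$. Its constant term is a finite combination of powers of $x$. That term has order greater than $\ell$, because every other term in (3.5) does.

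Let $\mathcal R$ be the set of finite sums of kernels (3.4). It is an $\mathcal O$-module through the variable $t$, and its elements have class congruent to zero. Repeated use of
$$\Delta(gh)=g(t)\Delta h+h(t)\Delta g+\Delta g\,\Delta h$$
shows that
$$\Delta F(\mathbf z)-\sum_j\partial_jF(\mathbf z)(t)\,\Delta z_j\in\mathcal R\tag{3.6}$$
for every $F\in\mathcal A_0[\mathbf Z]$ whose constant term has order greater than $\ell$.

Apply (3.6) to (3.5). The matrix $I-(\partial_jF_i(\mathbf z))_{i,j\le m}$ is the identity modulo $\mathfrak m$, so it is invertible over $\mathcal O$. Thus, modulo $\mathcal R$, each $\Delta z_i$ with $i\le m$ is an $\mathcal O$-combination of the $\Delta z_j$ with $j>m$.

Now write $T=\sum_\lambda s^\lambda b_\lambda(t)+T_1$, where the $\lambda$ are distinct and the first factors of $T_1$ lie in the ideal of $\mathcal A$ generated by the $z_i$. Both $T$ and $T_1$ have order greater than $\ell$, so $\lambda+\operatorname{ord}b_\lambda>\ell$ for every $\lambda$. Subtracting $T(t,t)=0$ and using (3.6), we get
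$$T-\sum_{j>m}a_j(t)\Delta z_j\in\mathcal R\quad\text{for some }a_j\in\mathcal O.$$
Taking classes gives $\sum_{j>m}a_j\,dz_j\equiv0$. These $z_j$ are algebraically independent over $\mathbb M$, so all $a_j$ vanish by (D2). ∎

To use (3.4), we must compare differences of transcendental germs with differences of monomials. A pointwise comparison is easy. The point of the next lemma is that the comparison holds in $\mathcal C$.

**Lemma 3.9** (Comparison of differences). *For every $g\in\mathbb E\cap\mathcal O$, there is a finite sum $W$ of kernels $(\Delta x^\lambda)^2$, $\lambda>0$, such that $(\Delta g)^2\preceq W$.*

*Proof.* Take blocks $\eta_k$ for $g$ from Lemma 3.5. Apply Lemma 3.8 with $\ell=0$ to $g$ and the data of these blocks, and put $Z=\sum_i(\Delta z_i)^2$. Throughout, $W$ denotes a sum as in the statement, which we enlarge finitely many times.

If $h\in\mathcal A$, then $\Delta h$ is a combination of the $\Delta z_i$ and some $\Delta x^\lambda$, with coefficients in $\mathcal O\otimes\mathcal O$. By (R1)–(R3),
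$$\Delta h_1\Delta h_2\preceq Z+W\quad(h_1,h_2\in\mathcal A),\qquad G^1_{\eta_k}\preceq Z+W.\tag{3.7}$$
It therefore suffices to prove $Z\preceq W$.

By item 1 of Lemma 3.5, $dz_i\equiv\sum_kc_{ik}\eta_k$ with $c_{ik}\in\mathbb P$. Choose $\beta>0$ such that all $x^\beta c_{ik}$ lie in $\mathfrak m$. Lemma 3.8 applies to the kernel
$$\Delta(x^\beta z_i)-\sum_kt^\beta c_{ik}(t)G^1_{\eta_k}.\tag{3.8}$$

Truncate once more, and write
$$z_i=\bar z_i+\zeta_i,\qquad\bar z_i\in\mathcal A_0,\qquad\zeta_i=x^\beta\xi_i,\qquad\xi_i\in\mathfrak m.$$
Put $\rho_i=x^{2\beta}\xi_i$, so that $\rho_i-x^\beta z_i\in\mathcal A_0$. By (3.7) and the decomposition of (3.8), $\Delta\rho_i$ is a sum of terms $b(t)\Delta x^\lambda$ with $b\in\mathcal O$, plus a remainder that has a double zero and is $\preceq Z+W$.

Choose $\mu\in(0,\beta]$ smaller than all these $\lambda$. By Lemma 3.7, $B_{\mu,\lambda}\preceq(\Delta x^{\lambda/2})^2$. Hence
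$$\Delta\rho_i=b_i(t)\Delta x^\mu+R_i,$$
where $R_i\preceq Z+W$ has a double zero. Differentiating in $s$ at $s=t$ gives $b_i=\rho_i'/(\mu x^{\mu-1})$. In particular, $x^{-\beta}b_i\in\mathfrak m$.

Expanding both sides verifies the two identities
$$(\Delta\zeta_i)^2=\Delta\rho_i\,\Delta\xi_i+\xi_i(s)\xi_i(t)(\Delta x^\beta)^2,\qquad t^\beta\Delta\xi_i=\Delta\zeta_i-\xi_i(s)\Delta x^\beta.$$
Together they give
$$(\Delta\zeta_i)^2=\big(\xi_i(s)-\xi_i(t)\big)R_i+t^{-\beta}b_i(t)\,\Delta x^\mu\big(\Delta\zeta_i-\xi_i(s)\Delta x^\beta\big)+\xi_i(s)\xi_i(t)(\Delta x^\beta)^2.$$
Every term on the right has a factor from $\mathfrak m$. Since $\zeta_i\in\mathcal A$, (R1) and (3.7) yield $(\Delta\zeta_i)^2\prec Z+W$.

Finally, $z_i-\zeta_i\in\mathcal A_0$ gives $Z\preceq\sum_i(\Delta\zeta_i)^2+W$. So, for some $C>0$, both
$$C\sum_i(\Delta\zeta_i)^2+CW-Z\qquad\text{and}\qquad\tfrac12(Z+W)-C\sum_i(\Delta\zeta_i)^2$$
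lie in $\mathcal C$. Adding them gives $Z\preceq W$. ∎

**Proposition 3.10.** *If $f\in\mathbb E$ is an admissible branch, then $S_f\in\mathcal C$.*

*Proof.* Write $f=\kappa x^p+f_1$ with $\operatorname{ord}f_1>p$. Take $c_k$ and $\eta_k$ for $f$ from Lemma 3.5. For a positive integer $N$, put
$$G=N\sum_kc_k(t)G_{\eta_k}^{1/N}.$$
By (R3), $G\in\mathcal C$ and $[G]\equiv df\equiv[S_{f_1}]$. The expansion of $G$ is
$$G=\sum_{k,j}r_{kj}c_k(t)\Big(\frac{(\Delta u_{kj})^2}{2N}+\frac{(\Delta u_{kj})^3}{6N^2}+\cdots\Big).$$
By (3.1), the $c_k$ lie in $\mathcal O$, the quadratic terms have order at least $p$, and the others have order greater than $p$. So the part of $G$ of degree $p$ is $P/N$, where $P$ does not depend on $N$. Moreover, $P$ is a real combination of kernels $t^{p-2\gamma}(\Delta x^\gamma)^2$ with $0<2\gamma\le p$.

Lemma 3.7 gives $P\preceq B_{1,p}$. Fix $N$ so large that $\frac\kappa2B_{1,p}-P/N\in\mathcal C$. With $T=S_{f_1}-G+P/N$, we have
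$$S_f=G+\Big(\frac\kappa2B_{1,p}-\frac PN\Big)+\Big(\frac\kappa2B_{1,p}+T\Big).$$
It remains to prove $T\prec B_{1,p}$.

The kernel $T$ has a double zero, order greater than $p$, and class congruent to zero. Apply Lemma 3.8 with $\ell=p$ to the germs $f_1$, $e^{u_{kj}/N}$ and $w_k$. These lie in $\mathbb E\cap\mathcal O$, so $\mathcal A\subseteq\mathbb E\cap\mathcal O$. Also $T\in\mathcal A\otimes\mathcal O$. Thus $T$ is a sum of terms of the two kinds in (3.4).

*Terms of the second kind.* Consider a nonzero term $b(t)\Delta g\,\Delta h$. After subtracting constants and changing signs, we may assume that $g,h\in\mathfrak m$ are positive. Put $g_1=g^{1/n}$ and $h_1=h^{1/n}$, which lie in $\mathbb E$. Use
$$\Delta g=\Delta g_1\sum_{i=0}^{n-1}g_1(s)^ig_1(t)^{n-1-i}$$
and the same formula for $h$. The term becomes a sum of kernels $a(s)\tilde b(t)\Delta g_1\Delta h_1$ with $a,\tilde b\in\mathcal O$ and
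$$\operatorname{ord}a+\operatorname{ord}\tilde b=\operatorname{ord}b+(1-\tfrac1n)\operatorname{ord}(gh).$$
For large $n$ this exceeds $p$. By (R2) and Lemma 3.9, $\Delta g_1\Delta h_1\preceq W$ for a finite sum $W$ of kernels $(\Delta x^\lambda)^2$. Then (R1) and Lemma 3.7 give
$$a(s)\tilde b(t)\Delta g_1\Delta h_1\preceq s^{\operatorname{ord}a}t^{\operatorname{ord}\tilde b}W\prec B_{1,p}.$$

*Terms of the first kind.* Their sum $\sum_\lambda b_\lambda(t)\Delta x^\lambda$ has a double zero, because $T$ and the terms of the second kind do. For $\mu>0$ smaller than all $\lambda$, it differs from $\sum_\lambda b_\lambda(t)B_{\mu,\lambda}$ by a kernel $b(t)\Delta x^\mu$. The double zero forces $b=0$. Since $\operatorname{ord}b_\lambda+\lambda>p$, (R1) and Lemma 3.7 give $b_\lambda(t)B_{\mu,\lambda}\prec B_{1,p}$. ∎

The main theorem now follows by patching.

**Theorem 3.11** (Representability in dimension three). *Let $\mathcal G\subseteq\mathbb R^3$ be a proper cone with compact base $\mathcal D$.*

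*(i) The following are equivalent.*

- *(a) $\mathcal G$ is $\mathsf{Pow}$-representable.*
- *(b) $\mathcal G$ is $(\mathsf{Pow}\cup\mathsf{Alg})$-representable.*
- *(c) Every nonzero branch of $\mathcal D$ is admissible and of power type.*

*(ii) If every branch of $\mathcal D$ lies in $\mathbb P$, the following are equivalent.*

- *(a) $\mathcal G$ is $\mathsf{Exp}$-representable.*
- *(b) $\mathcal G$ is $(\mathsf{Exp}\cup\mathsf{Alg})$-representable.*
- *(c) Every nonzero branch of $\mathcal D$ is admissible.*

*Proof.* In both parts, (a) clearly implies (b). If (b) holds, then the affine section $\mathcal D$ is representable over the same family. Since $f''=O(x^{p-2})$ for a branch of order $p$, Proposition 3.6 and Lemma 3.4 give (c).

Assume (c). Let $\mathsf F$ be $\mathsf{Pow}$ in part (i) and $\mathsf{Exp}$ in part (ii). For every branch $f$, we have $S_f=\langle\mathbf A(s),\mathbf B(t)\rangle$ on some $(0,\epsilon]^2$, over a product $\mathcal K$ of cones in $\mathsf F$. This is Proposition 3.10 if $f\ne0$, and it is trivial if $f=0$.

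Let $\mathcal D_f$ be the set of points $(x,y)$ with $0\le x\le\epsilon$ and $y\le xf(\epsilon)/\epsilon$ for which some $\mathbf z\in\mathcal K$ satisfies
$$y-f(t)-f'(t)(x-t)=\langle\mathbf z,\mathbf B(t)\rangle\quad\text{for all }t\in(0,\epsilon].$$
These equations define an affine subspace in $(x,y,\mathbf z)$, so $\mathcal D_f$ is $\mathsf F$-representable.

The choice $\mathbf z=\mathbf A(s)$ shows that $\mathcal D_f$ contains the graph of $f$ over $(0,\epsilon]$. Taking $t=x$, or letting $t\to0$ when $x=0$, shows that $y\ge f(x)$ on $\mathcal D_f$. So $\mathcal D_f$ lies between the arc and its chord, and hence in $\mathcal D$.

Each boundary point, together with its two arcs, forms a neighborhood of that point in $\partial\mathcal D$. By compactness, $\partial\mathcal D$ is covered by finitely many points and finitely many sets $\mathcal D_f$. The cones they generate are $\mathsf F$-representable, and their sum is $\mathcal G$. ∎

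**Remark 3.12** (Scope). The hypothesis of part (ii) excludes branches such as $e^{-1/x}$ and $x/\log(1/x)$. For branches outside $\mathbb P$, Proposition 3.6 still gives necessary conditions, but we do not claim that they are sufficient. In higher dimensions, the theorem gives necessary conditions through three-dimensional sections and projections.

## 4 Application: the logarithmic mean, signomials and Taylor remainders

### 4.1 Some context

The logarithmic mean
$$\operatorname{LM}(a,b)=\frac{a-b}{\log a-\log b}=\int_0^1a^rb^{1-r}\,dr$$
is concave and analytic for $a,b>0$. It occurs in heat exchanger design [17] and in transport metrics on Markov chains [14]. It is an average of the functions that define the three-dimensional power cones, and its closed form uses only logarithms. One might therefore expect the existing cones to model it. Whether it needs a new cone was asked in [19].

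Known obstructions to conic representations use neighborliness [7] or nonnegative polynomials that are not sums of squares [8, 22]. They concern sets of higher dimension. The obstruction in Theorem 3.11 is already present at a single point of a plane curve. It also differs from the geometry studied in [12, 25]: the logarithmic mean has the ordinary error bound exponent $1/2$ at the point where its representation fails.

### 4.2 Convex functions of one variable

Let $\varphi$ be continuous and convex on a compact interval $J$ of positive length, with finite one-sided derivatives. Its epigraph is representable if and only if the body
$$\{(X,y)\mid X\in J,\ \varphi(X)\le y\le1+\max\nolimits_J\varphi\}$$
is. The nonzero branches of this body are among the germs $\varphi(X)$, with $X=x_0\pm x$, minus their tangents. Subtracting the tangent does not change $\tau$. For $x_0>0$ and $u=\log(X/x_0)$, the rules (3.2) give
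$$\tau(e^X)=e^X\otimes(\pm x),\qquad\tau(\log X)=-1\otimes u,\qquad\tau(X^\lambda)=X^\lambda\otimes\lambda u-\lambda X^\lambda\otimes u.\tag{4.1}$$
Note that $\operatorname{ord}u=1$ and that $X^\lambda$ is of power type.

**Corollary 4.1** (The logarithmic mean). *The hypograph of $\operatorname{LM}$ is not $(\mathsf{Exp}\cup\mathsf{Alg})$-representable. More precisely, let $J\subseteq(0,\infty)$ be a compact interval of positive length. The hypograph of $\operatorname{LM}(\cdot,1)$ on $J$ is $\mathsf{Exp}$-representable if $1\notin J$, and is not $(\mathsf{Exp}\cup\mathsf{Alg})$-representable if $1\in J$.*

*Proof.* Let $\varphi(X)=-(X-1)/\log X$. The integral formula gives $\varphi''>0$, so every curved branch has $p=2$. By (4.1),
$$\tau(\varphi(X))=-\frac{X-1}{(\log X)^2}\otimes u,$$
and this expression is reduced. Its coefficient has order $0$ if $x_0\ne1$ and order $-1$ if $x_0=1$. Apply Lemma 3.4 and Theorem 3.11(ii). The first assertion follows by intersecting with a polyhedron. ∎

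For signomials, a standard source of power and exponential cone models [15], the criterion becomes an arithmetic condition at the zeros of $\varphi''$. These are the points where the error bound exponent drops below $1/2$.

**Corollary 4.2** (Signomials). *Let $\varphi(X)=\sum_i\kappa_iX^{\lambda_i}$, with distinct real exponents, be convex on a compact interval $J\subseteq(0,\infty)$ of positive length. Its epigraph is $\mathsf{Pow}$-representable if and only if, for every $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb Q$ with $\chi(1)=0$, there is a constant $C$ such that*
$$\Big|\sum_i\chi(\lambda_i)\kappa_iX^{\lambda_i}\Big|\le C\varphi''(X)\quad\text{for all }X\in J.$$
*If this condition fails, the epigraph is not $(\mathsf{Exp}\cup\mathsf{Alg})$-representable.*

*Proof.* If $\varphi$ is affine, only the exponents $0$ and $1$ occur and the claim is trivial. Otherwise, let $1,\beta_1,\dots,\beta_d$ be a basis of the $\mathbb Q$-span of $1$ and the $\lambda_i$. Let $\chi_j$ be the coordinate functional of $\beta_j$, and put $c_j=\sum_i\chi_j(\lambda_i)\kappa_iX^{\lambda_i}$. By (4.1),
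$$\tau(\varphi(X))=\sum_jc_j\otimes\beta_ju-\Big(\sum_j\beta_jc_j\Big)\otimes u.$$
This expression is reduced and of power type. Its coefficients are bounded and its arguments have order one. So (3.1) says that $\operatorname{ord}c_j\ge p-2=\operatorname{ord}\varphi''(X)$ for all $j$. By compactness, this holds at every $x_0\in J$ exactly when the stated condition holds. Apply Lemma 3.4 and Theorem 3.11. ∎

For example, let $\alpha>2$ and consider $X^\alpha-\beta X^2$ on $[1,2]$, which is convex for $\beta\le\alpha(\alpha-1)/2$. If $\alpha$ is rational, all these functions are representable. If $\alpha$ is irrational, power cones represent them for $\beta<\alpha(\alpha-1)/2$. At $\beta=\alpha(\alpha-1)/2$, no product of semialgebraic, power and exponential cones does.

The last application shows that neither inequality in (3.1) can be omitted.

**Corollary 4.3** (Taylor remainders). *Let $n\ge1$ be an integer, let $k>1-n$ be real, and let*
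$$\varphi(X)=X^k\Big(e^X-\sum_{j<n}\frac{X^j}{j!}\Big)\quad\text{on }[0,1],\qquad\varphi(0)=0.$$
*If $k\ge0$ and $n\le2$, the epigraph of $\varphi$ is $\mathsf{Exp}$-representable. Otherwise it is not $(\mathsf{Exp}\cup\mathsf{Alg})$-representable. In particular, the epigraph of $e^X-X^2/2$ on $[0,1]$ is not $(\mathsf{Exp}\cup\mathsf{Alg})$-representable.*

*Proof.* The series $\varphi=\sum_{j\ge n}X^{k+j}/j!$ shows that $\varphi$ is convex and that $\varphi''>0$ on $(0,1]$. At $x_0>0$ we thus have $p=2$. There (4.1) gives an expression of $\tau$ with bounded coefficients and arguments of order at least one, so these branches are admissible.

At $x_0=0$ we have $p=k+n$ and $\tau(\varphi)=x^ke^x\otimes x$, which is reduced. Condition (3.1) reads $k\ge\max\{0,k+n-2\}$. Apply Lemma 3.4 and Theorem 3.11(ii). The last assertion is the case $k=0$, $n=3$, up to an affine function. ∎
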